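# Fairness Reprogramming: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness reprogramming debiases a fixed classifier by appending one constant trigger to every input. Its main theorem, due to Zhang et al. (2022), says that equalized odds is reached in the limit as the trigger becomes decisive evidence for one demographic group. In this paper, we prove the theorem in three displayed formulas, using only Bayes' rule, bounded convergence and the inequality $\log t\le t-1$. The proof allows any finite number of labels and groups, infinite vocabularies, and deterministic or randomized predictions. The original statement can also be read as a claim about exact real-valued scores. We show that this reading is false in general, and that our proof covers every continuous classifier for which it is true.

## 1 Introduction

A trained classifier may rely on demographic features that happen to be correlated with the label, and retraining it is not always possible. Zhang et al. [1] proposed to leave the model alone and append a constant *fairness trigger* to its input. Their Theorem 1 explains why this can work: as the trigger points more and more strongly to one group, the mutual information between the prediction and the true group, given the label, tends to zero.

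The intuition in [1] is brief: the trigger makes every input appear to come from the same group. The formal argument, however, takes more than twenty displayed formulas. It splits the inputs by a likelihood-ratio threshold, tracks four dependent tolerances, and appeals to uniform continuity of a conditional entropy. This raises two questions. *Can the intuition be turned directly into a proof? For which kinds of prediction is it correct?*

In this paper, we answer both. We take the limit for each input separately, which removes the need for thresholds and uniform estimates. We then average distributions rather than entropies, so that mutual information appears only in the last line. The whole proof is Appendix A.1, and it uses no result of [1].

The second question matters because [1] uses the same symbol for a predicted label and for a real-valued score. For exact scores the statement is false in general, so it cannot be proved in that form. Section 4 determines the classifiers for which it holds and shows that our theorem includes all of them. The main proof does not depend on that section.

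## 2 Related Work

**Fairness and reprogramming.** Equalized odds was introduced by Hardt et al. [2], and model reprogramming by Elsayed et al. [3]. The model and theorem studied here come from [1]. So do the two underlying ideas: the demographic posterior collapses to a constant, and the classifier with this constant argument is fair. The second is an instance of the familiar fact that a representation independent of the group given the label yields equalized odds [4, Prop. 3.1]. Later work compares the method empirically with other post-processing methods [5]. The only earlier argument for the theorem that we know of is the original one [1, App. C.2], which we discuss in Appendix A.3.

**Information and total variation.** Upper bounds on mutual information by total variation go back at least to Lin [6]. Our last step, which applies $\log t\le t-1$ and then uses that a mixture dominates its weighted components, is a known device. It appears in the proofs of Theorems III.2 and III.3 of Melbourne et al. [7], who obtain sharper bounds. We derive the one line that we need.

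## 3 The Fairness Guarantee

In this section, we recall the setting of [1] and state the theorem. As in [1], random variables are discrete. We write $p^{tr}$ for the training distribution and $p$ for the distribution on which fairness is evaluated; the two may coincide. Expectations and mutual information (MI) refer to $p$, and logarithms are natural.

### 3.1 Problem Formulation

The label $Y$ takes finitely many values. The demographic group $Z$ takes values in $\{1,\dots,K\}$, each of which occurs in training. The two may be dependent. The input $X=[X^{(y)},X^{(z)}]$ consists of features generated from $Y$ and features generated from $Z$. The only consequence of this generating process that we use is

$$X^{(y)}\perp Z\mid Y. \tag{1}$$

The fixed classifier sees its input through two posterior distributions [1, Eq. (6)]:

$$f^*(X)=h\big(p^{tr}_Y(\cdot\mid X^{(y)}),\;p^{tr}_Z(\cdot\mid X^{(z)})\big). \tag{2}$$

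A prediction $\hat Y$ satisfies *equalized odds* if $\hat Y\perp Z\mid Y$, that is, if $\mathrm{MI}(\hat Y,Z\mid Y)=0$.

### 3.2 Modifying the Input Features

The trigger $\delta$ is one additional demographic feature. For a fixed transformation $g$, the two parts of the modified input are $g(X^{(y)})$ and $[\delta,W]$, where $W=g(X^{(z)})$ [1, Eq. (7)]. Put

$$U=p^{tr}_Y(\cdot\mid g(X^{(y)})),\qquad V=p^{tr}_Z(\cdot\mid[\delta,W]),\qquad q=p^{tr}_Z(\cdot\mid\delta).$$

These posteriors are taken to be defined, as the model requires. The classifier now computes $h(U,V)$, and $U$ does not depend on the trigger. Fix a group $z$, and let $c$ be the one-hot vector at $z$.

The regularity conditions of [1] are as follows.

1. *Conditional independence.* Under $p^{tr}$, the demographic features are i.i.d. given $Z$. In particular, $p^{tr}([\delta,w]\mid Z=k)=p^{tr}(\delta\mid Z=k)\,p^{tr}(w\mid Z=k)$.
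2. *Strong evidence against $z$ is rare.* For every $\varepsilon>0$ there is a $\sigma>0$ such that the event $\{p^{tr}(Z=z\mid W)\le\sigma\}$ has probability at most $\varepsilon$.
3. *Continuity.* The function $h$ is continuous.

The appendix of [1] omits $g$ from its notation. We have written Condition 2 as it is used there, for the training posterior of the features that accompany the trigger. That paper also imposes Condition 1 on the label features and Condition 2 on all other groups. We need neither.

### 3.3 Reading Out the Prediction

To treat all kinds of prediction together, let $\kappa(u,v)$ be the probability mass function of the prediction when the two posteriors equal $u$ and $v$. Thus, given the data, the prediction $\hat{\tilde Y}$ on the modified input has distribution $\kappa(U,V)$. We use continuity only in the form

$$\lim_{v\to c}\|\kappa(u,v)-\kappa(u,c)\|_1=0\quad\text{for every value }u\text{ of }U. \tag{3}$$

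There are three ways to read a prediction from (2).

- **Hard label.** The function $h$ has finitely many values, and $\kappa(u,v)$ is the point mass at $h(u,v)$. Condition 3 makes $h(u,\cdot)$ constant near $c$, so (3) holds. Continuity is needed only at the points $(u,c)$. Hence the arg max of a continuous score also qualifies, provided it has no tie at those points.
- **Sampled label.** The value of $h$ is a vector of class probabilities, from which the label is drawn. Then $\kappa=h$, and Condition 3 gives (3).
- **Exact score.** The prediction is the value $h(u,v)\in\mathbb R^d$ itself, and $\kappa(u,v)$ is the point mass there. Then (3) says that $h(u,\cdot)$ is constant near $c$. Theorem 2 shows that this requirement cannot be dropped.

### 3.4 Why Does It Work?

**Theorem 1.** *Assume (1), Conditions 1 and 2, and the continuity property (3). Then*

$$\lim_{p^{tr}(Z=z\mid\delta)\to1}\mathrm{MI}(\hat{\tilde Y},Z\mid Y)=0. \tag{4}$$

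*In particular, under the assumptions of [1], Eq. (4) holds for hard labels and for sampled labels.*

The proof is in Appendix A.1, and the idea is as follows. In Bayes' rule, appending the trigger has the same effect as replacing the prior on $Z$ by $q$. If the prior tends to certainty about $z$, then so does the posterior, on every input that does not rule $z$ out. The distribution of the prediction therefore tends to $\kappa(U,c)$, which by (1) has the same average in every group once the label is given.

## 4 When Does It Fail?

An exact score can converge to a constant while still revealing the input. The following example satisfies all the assumptions of [1], and its classifier is the Bayes posterior.

**Example.** Let $p=p^{tr}$ and let $g$ be the identity. Let $Z$ be uniform on $\{1,2\}$. Given $Z$, let $Y\in\{1,2\}$ equal $Z$ with probability $3/4$. Let $X^{(y)}$ be constant, and let $X^{(z)}$ be a single feature $N\in\{1,2,\dots\}$ with

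$$p(N=n\mid Z=1)=2^{-n},\qquad p(N=n\mid Z=2)=3\cdot4^{-n}.$$

Condition 2 holds for both groups, because the posteriors are strictly positive and the events in question decrease to the empty set as $\sigma\downarrow0$. The Bayes score $p(Y=1\mid X)$ is given by the continuous function $h(u,v)=\frac14+\frac12v_1$. For the trigger $\delta=m$,

$$q_1=\frac1{1+3\cdot2^{-m}},\qquad h(U,V)=\frac14+\frac1{2\,(1+9\cdot2^{-m-N})}.$$

Thus $q_1\to1$ as $m\to\infty$. For every $m$, however, the score determines $N$, so

$$\mathrm{MI}(h(U,V),Z\mid Y)=\mathrm{MI}(N,Z\mid Y).$$

This constant is positive, since both groups occur with each label and $N$ has different laws in the two groups.

The next theorem shows exactly which classifiers fail in this way.

**Theorem 2.** *Let $K\ge2$, let $h$ be a continuous $\mathbb R^d$-valued function of two probability vectors, and let the prediction be its exact value.*

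*(a) If $h(u,\cdot)$ is constant near $c$ for every $u$, then (4) holds in every model satisfying (1) and Conditions 1 and 2.*

*(b) Otherwise, there is a model satisfying all the assumptions of [1], and a sequence of triggers with $q_z\to1$, along which $\mathrm{MI}(\hat{\tilde Y},Z\mid Y)\ge 1/(50K)$.*

Part (a) is a case of Theorem 1, and part (b) is proved in Appendix A.2. So Theorem 1 covers every continuous classifier for which the exact-score statement is true.

For the other continuous classifiers, the obstacle is unlimited precision. Fix a uniform grid, however fine, and round each coordinate of the score to a neighboring grid point, at random and without bias. The resulting $\kappa$ satisfies (3), so Theorem 1 applies to the rounded score.

## 5 Conclusion

The fairness reprogramming theorem follows from one pointwise limit, one average and one elementary inequality. The continuity it needs is that of the distribution of the prediction at the one-hot posterior. For predicted labels, the original assumptions supply this continuity. For exact scores, the guarantee holds across all data models precisely when the classifier has it.

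## A Theoretical Proofs

### A.1 Proof of Theorem 1

Take any sequence of triggers with $q_z\to1$, that is, $q\to c$. Put $L_k=p^{tr}(W\mid Z=k)$. The event $\{L_z=0\}$ lies inside the event of Condition 2 for every $\sigma$, so it has probability zero. By Bayes' rule and Condition 1, almost surely

$$V_k=\frac{q_kL_k}{\sum_jq_jL_j}\;\longrightarrow\;\frac{c_kL_k}{L_z}=c_k. \tag{5}$$

Hence $\mathbb E\|\kappa(U,V)-\kappa(U,c)\|_1\to0$, by (3) and bounded convergence.

For each pair with $p(y,k):=p(Y=y,Z=k)>0$, let $P_{yk}$ be the law of $\hat{\tilde Y}$ given $Y=y$ and $Z=k$. Then, in $\ell_1$,

$$P_{yk}=\mathbb E[\kappa(U,V)\mid y,k]\;\longrightarrow\;\mathbb E[\kappa(U,c)\mid y,k]=\mathbb E[\kappa(U,c)\mid y], \tag{6}$$

where the last equality follows from (1). The law of $\hat{\tilde Y}$ given $Y=y$ is the average $P_y=\sum_kp(k\mid y)P_{yk}$, so it has the same limit.

Finally, $\log t\le|t-1|$ and $p(y,k)P_{yk}(a)\le P_y(a)$. Summing over the triples $(y,k,a)$ of positive probability gives

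$$0\le\mathrm{MI}(\hat{\tilde Y},Z\mid Y)=\sum_{y,k,a}p(y,k)P_{yk}(a)\log\frac{P_{yk}(a)}{P_y(a)}\le\sum_{y,k}\|P_{yk}-P_y\|_1\;\longrightarrow\;0. \tag{7}$$

This proves the theorem. ∎

### A.2 Proof of Theorem 2

Only part (b) remains. Choose $u$ such that $h(u,\cdot)$ is not constant on any neighborhood of $c$. Describe a probability vector $v$ with $v_z>0$ by its odds $r=(v_k/v_z)_{k\ne z}$, and write $\phi(r)=h(u,v)$. The vector $c$ corresponds to $r=0$.

**Choosing the triggers.** There are $r_n\to0$ with $\phi(r_n)\ne\phi(0)$. By continuity, we may take $r_n\in(0,1]^{K-1}$. For each $n$, the sequence $\phi(4^{-j}r_n)$, $j\ge0$, starts at $\phi(r_n)$ and tends to $\phi(0)$. So its terms with indices $j_n$ and $j_n+1$ differ for some $j_n$. The vectors $s_n=4^{-j_n}r_n/2$ then satisfy

$$s_n\in(0,1]^{K-1},\qquad s_n\to0,\qquad\phi(2s_n)\ne\phi(s_n/2).$$

**Building the model.** Let $p=p^{tr}$ and let $g$ be the identity. Let $Z$ be uniform, let $Y$ have law $u$ independently of $Z$, and let $X^{(y)}$ be constant. Then $U=u$. Let $X^{(z)}$ be a single feature, drawn given $Z$ as follows.

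| | $\alpha$ | $\beta$ | $\delta_n\ (n\ge1)$ | $\gamma$ |
|---|---|---|---|---|
| $Z=z$ | $0.3$ | $0.6$ | $2^{-n}/20$ | $1/20$ |
| $Z=k\ne z$ | $0.6$ | $0.3$ | $s_{n,k}\,2^{-n}/20$ | the remainder, at least $1/20$ |

The trigger is treated as a further independent feature, so Condition 1 holds. All entries are positive, so Condition 2 holds for every group, as in the example of Section 4. For the trigger $\delta_n$, the vector $q$ has odds $s_n$. Hence $q_z\to1$.

**Bounding the information.** By the first equality in (5), the output with trigger $\delta_n$ is $\phi(2s_n)$ on the feature $\alpha$ and $\phi(s_n/2)$ on the feature $\beta$. These values differ. So the event $\{\hat{\tilde Y}=\phi(2s_n)\}$ has probability at most $0.4$ in group $z$ and at least $0.6$ in every other group. In some group, its probability therefore differs from its overall probability by at least $0.1$.

Let $P_k$ be the law of the output in group $k$, and let $P$ be its overall law. Pinsker's inequality [8, Lemma 11.6.1] states that the Kullback–Leibler divergence satisfies $D(P_k\|P)\ge2|P_k(E)-P(E)|^2$ for every event $E$. Since $Y$ is independent of $(Z,X^{(z)})$,

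$$\mathrm{MI}(\hat{\tilde Y},Z\mid Y)=\frac1K\sum_kD(P_k\|P)\ge\frac{2\,(0.1)^2}{K}=\frac1{50K}.$$

This proves part (b). ∎

### A.3 Discussion on the Original Argument

The example of Section 4 conflicts with one step in the proof of [1, Lemma 1.1]. That step writes $H(Z\mid h(U,V),Y)$ as the average over $w$ of $H(Z\mid h(U,v_w),Y)$, where $v_w$ is the value of $V$ at $W=w$. With its second argument fixed, $h(U,v_w)$ is a function of $U$ alone. By (1), every term of the average then equals $H(Z\mid Y)$. The identity would therefore make the mutual information vanish for every trigger, whereas in the example it is always positive.

Our proof does not need this step. Equation (6) averages distributions, and the averaging identity it uses is the law of total probability.
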